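# Safe Forecast Horizons with One Pause

Claude

*Autonomous unpublished manuscript*

**An elementary proof of the stationary lag criterion**

Preprint
January 2027

## Abstract

Mesawi (2026) considers a countable family of binary laws in which each dependent candidate copies one earlier bit with a known bias. The main theorem of that paper states that a convergent predictor admits uniformly safe expanding forecast horizons if and only if the biases tend to zero. This note gives a shorter, elementary proof of the full theorem. The selector follows a schedule fixed in advance and pauses at most once, when the forecast first strays from fair coin tossing. Because a lag is invisible in any shorter record, the date of that pause is an upper confidence bound for the true lag. The argument needs no ergodic theory, martingales, likelihood ratios, or entropy inequalities, and it never identifies the true law. The resulting horizon tends to infinity on every observation sequence.

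## 1 The theorem and the idea of the proof

A forecast can converge to the truth at a speed that its user does not know. Suppose a certifier watches a binary record and, at each date, approves the forecast for some number of future steps. The approved horizon should tend to infinity. Under every candidate law, the chance of ever approving an inaccurate forecast should stay small. For a family of laws that copy a bit at lag $\ell$ with bias $b_\ell$, Mesawi (2026, Theorem 3) proves that these aims are compatible exactly when $b_\ell\to0$.

That proof is the only earlier one I know. Most of its work lies in the positive direction, which shrinks a likelihood confidence set around the truth. It proves that the candidates are ergodic and mutually singular, deduces posterior consistency, and then controls the infinitely many remote lags by entropy and likelihood-growth estimates.

The present proof omits all of these steps. It rests on three observations.

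1. Finitely many candidates can be handled by waiting, since the predictor converges under each of them.
2. A candidate with small bias is harmless as long as the forecast stays close to fair coin tossing.
3. If the forecast strays from fair coin tossing at date $T$, then with high confidence the lag is less than $T$. Only finitely many candidates remain, and the first observation applies.

Section 2 fixes the model and proves the only lemma. Section 3 proves the theorem. Section 4 credits earlier ideas and states the limits of the method. The theorem's last clause refers to the selector built in its proof, so Appendix A also gives a short direct proof for Mesawi's own selector. Appendix B extends the new construction to other families. Section 3 uses neither appendix.

## 2 The lag family and the predictor

The notation follows Mesawi (2026). The observations are bits $X_1,X_2,\dots$, with $\mathcal F_n=\sigma(X_{1:n})$. Total variation is $d_{\mathrm{TV}}(P,Q)=\sup_A|P(A)-Q(A)|$.

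Biases $0<b_\ell\le1/8$ are given for $\ell\ge1$, and $b_0=0$. The class $\mathcal P_b=\{P_0,P_1,\dots\}$ consists of the fair coin-tossing law $P_0$ and, for $\ell\ge1$, the laws

$$P_\ell(X_t=1\mid X_{1:t-1})=\begin{cases}1/2,&t\le\ell,\\ 1/2+b_\ell(2X_{t-\ell}-1),&t>\ell.\end{cases}\tag{1}$$

The first line of (1) says that

$$P_\ell=P_0\quad\text{on }\mathcal F_\ell.\tag{2}$$

A coherent predictor $R$ assigns a next-bit distribution to every finite history and forms block forecasts by multiplying these probabilities. Let $P_{i,h,H}$ and $R_{h,H}$ denote the laws of the $H$ bits that follow a history $h$. The forecast error under candidate $i$ is

$$d_i(h,H)=d_{\mathrm{TV}}(P_{i,h,H},R_{h,H}),\qquad d_i(h,0)=0.$$

It is nondecreasing in $H$, because a shorter block is a marginal of a longer one.

The standing premise is convergence at each fixed horizon, or weak merging (Kalai and Lehrer, 1994):

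$$d_i(X_{1:n},H)\to0\quad P_i\text{-almost surely, for all }i\text{ and }H.\tag{3}$$

One clause of the theorem assumes strong merging (Blackwell and Dubins, 1962):

$$\sup_{H\ge1}d_i(X_{1:n},H)\to0\quad P_i\text{-almost surely, for all }i.\tag{4}$$

**Lemma 1.** *Let $\ell,H\ge1$, and let $h$ be a history of length $n$. Then*

$$d_{\mathrm{TV}}(P_{\ell,h,H},P_{0,h,H})\le Hb_\ell.\tag{5}$$

*If $n\ge\ell$, then also*

$$d_{\mathrm{TV}}(P_{\ell,h,H},P_{0,h,H})\ge1-\frac{2}{Hb_\ell^2}.\tag{6}$$

*Proof.* Generate both continuations from the same $H$ independent uniform variables, writing a one when the variable falls below the relevant conditional probability. The two thresholds always differ by at most $b_\ell$. The blocks therefore differ with probability at most $Hb_\ell$, which gives (5).

Let $n\ge\ell$. Given $h$, the indicators $\mathbf 1\{X_t=X_{t-\ell}\}$ for $n<t\le n+H$ are independent, with mean $1/2+b_\ell$ under $P_\ell$ and mean $1/2$ under $P_0$. Their average has variance at most $1/(4H)$. By Chebyshev's inequality, it exceeds $1/2+b_\ell/2$ with probability at least $1-1/(Hb_\ell^2)$ under $P_\ell$, and at most $1/(Hb_\ell^2)$ under $P_0$. This gives (6). □

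## 3 The boundary and its proof

**Definition 2 (Selector).** A selector chooses at each date $n\ge1$ a horizon $H_n\in\{0,1,2,\dots\}$ as a measurable function of $X_{1:n}$ and a random seed. The seed is independent of the observations, and its law does not depend on the candidate. The value zero means abstention. The functions may be chosen with full knowledge of $\mathcal P_b$, $R$, the tolerance $\tau$, and the error level $\alpha$. A selector is deterministic if it ignores the seed.

These are the full-access selectors of Mesawi (2026). A selector has *simultaneous safety* if

$$P_i\{d_i(X_{1:n},H_n)\le\tau\text{ for all }n\}\ge1-\alpha\qquad\text{for all }i.\tag{7}$$

It has *fixed-date safety* if

$$P_i\{d_i(X_{1:n},H_n)>\tau\}\le\alpha\qquad\text{for all }i\text{ and }n.\tag{8}$$

The weakest growth requirement considered is

$$H_n\to\infty\quad\text{in }P_0\text{-probability}.\tag{9}$$

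**Theorem 3 (Recognition boundary; Mesawi, 2026).** *Let $\tau,\alpha\in(0,1)$, and let $R$ be a coherent predictor satisfying (3). Then these conditions are equivalent.*

*(i) The biases satisfy $b_\ell\to0$.*

*(ii) There is a selector satisfying (8) and (9).*

*(iii) There is a selector satisfying (7) for which $H_n\to\infty$ almost surely under each $P_i$.*

*When (i) fails, every selector satisfying (9) has*

$$\limsup_{n\to\infty}P_n\{d_n(X_{1:n},H_n)>\tau\}=1.\tag{10}$$

*When (i) holds, a deterministic selector achieves (iii). If $R$ also satisfies (4), the same selector has $H_n=n$ for all large $n$, almost surely under each $P_j$ with $j\ge1$.*

Clearly (iii) implies (ii). The next two subsections prove everything else.

### 3.1 Necessity: a lag as long as the record

This direction is Mesawi's transfer argument, with (6) in place of an exponential tail bound.

*Proof of necessity in Theorem 3.* Suppose $b_n\ge\beta>0$ for infinitely many $n$, and let the selector satisfy (9). Put $\delta=(1-\tau)/3$, fix an integer $m\ge2/(\delta\beta^2)$, and let

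$$A_n=\{H_n\ge m,\ d_0(X_{1:n},m)\le\delta\}.$$

This event depends only on $X_{1:n}$ and the seed. Hence (2), (3), and (9) give $P_n(A_n)=P_0(A_n)\to1$. Whenever $b_n\ge\beta$, (6) and the triangle inequality show that on $A_n$,

$$d_n(X_{1:n},H_n)\ge d_n(X_{1:n},m)\ge1-2\delta>\tau.$$

This proves (10), which is incompatible with (8). Thus (ii) implies (i). □

### 3.2 Sufficiency: a fixed schedule and one pause

*Proof of sufficiency in Theorem 3.* Assume $b_\ell\to0$. Put $g(n,m)=n$ if $R$ satisfies (4), and $g(n,m)=m$ otherwise. This distinction serves only the last clause of the theorem. In both cases $d_i(X_{1:n},g(n,m))\to0$ almost surely under $P_i$, for fixed $i$ and $m$.

*The schedule.* For each $m\ge1$, the set

$$I_m=\{i\ge0:\ i\le m\ \text{ or }\ mb_i>\tau/2\}$$

is finite. Almost-sure convergence therefore provides deterministic integers $1\le N_1<N_2<\cdots$ such that

$$P_i\Big\{d_i(X_{1:n},g(n,m))>\frac{\tau}{2m}\text{ for some }n\ge N_m\Big\}\le\frac{\alpha}{2^{m+1}}\qquad(i\in I_m).\tag{11}$$

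Let $m_n=m$ for $N_m\le n<N_{m+1}$, let $m_n=0$ for $n<N_1$, and write $g_n=g(n,m_n)$. Then $m_n\to\infty$, and $g_n\ge m_n$ because $N_m\ge m$. Define stopping times

$$T_i=\inf\Big\{n\ge N_1:\ i\in I_{m_n}\text{ and }d_i(X_{1:n},g_n)>\frac{\tau}{2m_n}\Big\},$$

with $\inf\emptyset=\infty$. Summing (11) over $m$ gives

$$P_i(T_i<\infty)\le\alpha/2\qquad\text{for all }i.\tag{12}$$

*The alarm.* Put $T=T_0$. Since $0\in I_m$ for every $m$, this is the first date at which the forecast is further from fair coin tossing than the schedule allows. The event $\{T\le i\}$ lies in $\mathcal F_i$, so (2) and (12) give the key bound

$$P_i(T\le i)=P_0(T\le i)\le\alpha/2\qquad\text{for all }i.\tag{13}$$

*The selector.* With the convention $N_\infty=\infty$, set

$$H_n=\begin{cases}m_n,&n<T,\\ 0,&T\le n<N_T,\\ g_n,&n\ge N_T.\end{cases}\tag{14}$$

Since $T$ is a stopping time and $N_T\ge T$, the horizon $H_n$ is a function of $X_{1:n}$. It is at least $m_n$ outside one finite interval of dates. Hence $H_n\to\infty$ on every sequence.

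*Safety.* Fix $i$. By (12) and (13), the event $\{T_i=\infty,\ T>i\}$ has $P_i$-probability at least $1-\alpha$. On this event, take any date $n$ with $H_n\ge1$. Then $n\ge N_1$; write $m=m_n$.

If $i\in I_m$, then $H_n\le g_n$ and $T_i=\infty$ give $d_i(X_{1:n},H_n)\le\tau/2$.

If $i\notin I_m$, then $mb_i\le\tau/2$ and $m<i<T$, so $n<N_{m+1}\le N_T$. As $H_n\ne0$, the first line of (14) applies: $n<T$ and $H_n=m$. The alarm has not sounded, so $d_0(X_{1:n},m)\le d_0(X_{1:n},g_n)\le\tau/2$. By (5),

$$d_i(X_{1:n},H_n)\le d_0(X_{1:n},m)+mb_i\le\tau.$$

This proves (7), and with it (iii).

*The last clause.* Fix $j\ge1$. For $n\ge\max\{j,N_1\}$, the next-bit probabilities of $P_j$ and $P_0$ differ by exactly $b_j$. Hence

$$d_0(X_{1:n},g_n)\ge d_0(X_{1:n},1)\ge b_j-d_j(X_{1:n},1).$$

The right side tends to $b_j>0$ almost surely under $P_j$, while the threshold $\tau/(2m_n)$ tends to zero. So $T<\infty$ almost surely, and $H_n=g_n$ from date $N_T$ onward. Under (4), this says $H_n=n$. □

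## 4 Related arguments and limits

The sufficiency proof of Mesawi (2026) runs through Lemmas 1 and 5 and Theorem 16 of that paper. The table lists its steps and what replaces them.

| Purpose | Mesawi (2026) | Section 3.2 |
|---|---|---|
| Distinguish the candidates | Markov-chain stationarity, the ergodic theorem, pairwise singularity | Not needed |
| Discard each false candidate | Doob's consistency argument and Lévy's upward theorem | Not needed |
| Control errors at all dates | A likelihood mixture and Ville's inequality | The union bound (12) |
| Discard all remote lags under a dependent truth | A positive likelihood growth rate and a uniform tail estimate | The identity (13) |
| Compare small biases with $P_0$ | The entropy chain rule and Pinsker's inequality | The coupling (5) |

The saving comes from using the convergence premise more fully. That premise already supplies waiting dates for every finite subclass. It also makes the predictor itself a sequential test of independence, so no separate statistical procedure has to be built.

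Several ingredients have earlier sources. The choice of dates in (11) is the standard step in the proof of Egorov's theorem (Egorov, 1911). Wu and Santhanam (2020, Lemma 2) run such a schedule, with summable error levels, over nested subclasses. Their Theorem 4 stops once a test has placed the truth in a uniformly predictable subclass; see also Wu and Santhanam (2021). The part of (14) after the alarm follows that pattern. The general question of certifying pointwise convergence from data is developed by Santhanam et al. (2022).

The alarm is a test of power one in the sense of Robbins (1970). The equality in (13) appears in Proposition 14 of Mesawi (2026), where it shows that independence cannot be reliably declared in finite time. The step added here is to apply that equality to a *rejection* of independence, triggered by the given predictor. The rejection date then bounds the lag from above.

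The simplification has a cost outside the theorem. The dates $N_m$ depend on how fast $R$ converges, as Definition 2 permits, and I claim no growth rate or algorithm for (14). The rate and computation results of Mesawi (2026) are separate statements and are not reproved here.

**Open problems.** Mesawi asks for a characterization of the countable classes and predictors that admit safe expansion. Proposition 5 below weakens the known sufficient condition, but the characterization remains open.

## A A direct proof for the likelihood rule

The last clause of Theorem 3 can also be read as a claim about the particular selector in Mesawi (2026). This appendix proves that reading as well, again without ergodicity or posterior consistency.

Take positive weights $a_j$ with sum one. Put $M=\sum_ja_jP_j$ and $p_j(n)=P_j(X_{1:n})$. Mesawi's rule is

$$\begin{aligned}C_n&=\{j:\ p_j(n)\ge\alpha M(X_{1:n})\},\\ H_n^*&=\max\{0\le H\le n:\ d_j(X_{1:n},H)\le\tau\text{ for all }j\in C_n\}.\end{aligned}\tag{15}$$

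**Proposition 4.** *Assume $b_\ell\to0$ and (3). Then $H_n^*$ satisfies (7) and tends to infinity almost surely under each $P_i$. If (4) holds, then $H_n^*=n$ for all large $n$, almost surely under each $P_i$ with $i\ge1$.*

The safety step is the first-crossing argument of Ville (1939). The exclusion step uses the classical fact that a likelihood ratio can have a positive limit only if the two forecasts merge; see Vovk (2007) for results of this kind. In this family, merging would force a periodic record.

*Proof.* Fix the true index $i$. The words at which $i$ first leaves $C_n$ define disjoint cylinders, and each such word $h$ has $P_i(h)<\alpha M(h)$. Their total $P_i$-probability is at most $\alpha$, which proves (7). Also, since $M\ge a_iP_i$,

$$j\in C_n\quad\Longrightarrow\quad p_j(n)\ge\alpha a_i\,p_i(n).\tag{16}$$

*One false index.* Fix $j\ne i$. The ratio $Z_n=p_j(n)/p_i(n)$ is a nonnegative $P_i$-martingale, so it has a finite limit almost surely. With $s_t=2X_t-1$ and $n>\max\{i,j\}$,

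$$\frac{Z_n}{Z_{n-1}}=\frac{1+2b_js_ns_{n-j}}{1+2b_is_ns_{n-i}}.$$

If the limit is positive, this quotient tends to one, so $b_js_{n-j}-b_is_{n-i}\to0$. Then $b_j=b_i>0$ and $s_{n-j}=s_{n-i}$ for all large $n$, so the record is eventually periodic. There are only countably many such records, and each is null because $p_i(n)\le(5/8)^n$. Hence $Z_n\to0$ almost surely. By (16), $j\notin C_n$ for all large $n$.

*The case $i=0$.* Fix $H$. Almost surely, the finitely many indices with $Hb_j>\tau/2$ are eventually excluded, and eventually $d_0(X_{1:n},H)\le\tau/2$. By (5), $H_n^*\ge H$ for all large $n$.

*The case $i\ge1$.* Put $q=1/2+b_i$. The strong law of large numbers for the independent lag-$i$ matches gives

$$p_i(n)^{1/n}\to q^q(1-q)^{1-q}>1/2\quad\text{almost surely}.$$

Choose $\varepsilon>0$ so that $1/2+\varepsilon$ is below this limit. Every $j$ with $b_j\le\varepsilon$ has $p_j(n)\le(1/2+\varepsilon)^n$, so (16) eventually excludes all such indices at once. Only finitely many others exist, and therefore $C_n\subseteq\{i\}$ for all large $n$. Now (3) gives $H_n^*\to\infty$, and (4) gives $H_n^*=n$ eventually. □

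## B A weaker sufficient condition

Theorem 16 of Mesawi (2026) treats general countable classes. It assumes pairwise singularity, two likelihood-growth conditions, and closeness to $P_0$ at fixed horizons. For the existence of a safe expanding selector, closeness alone is enough.

**Proposition 5.** *Let $P_0,P_1,\dots$ be laws on sequences over a finite alphabet, with next-symbol distributions specified at every history, and let $R$ satisfy (3). Suppose that for each $m\ge1$,*

$$\delta_i(m):=\sup_h d_{\mathrm{TV}}(P_{i,h,m},P_{0,h,m})\to0\qquad(i\to\infty),$$

*where the supremum includes the empty history. Then some deterministic selector satisfies (7) and tends to infinity on every sequence.*

*Proof.* Repeat the construction of Section 3.2 with $g(n,m)=m$, with the bound $\alpha2^{-m}/3$ in (11), and with the finite sets

$$I_m=\{i\ge0:\ i\le m\ \text{ or }\ \delta_i(m)>\min(\tau/2,\alpha/3)\}.$$

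Expansion is unchanged, and $P_i(T_i<\infty)\le\alpha/3$. Let $t_i$ be the largest $m\ge1$ with $i\notin I_m$, or zero if there is none. If $t_i=0$, the event $\{T\le t_i\}$ is empty. Otherwise closeness at the empty history gives

$$P_i(T\le t_i)\le P_0(T\le t_i)+\delta_i(t_i)\le2\alpha/3.$$

Thus $\{T_i=\infty,\ T>t_i\}$ has $P_i$-probability at least $1-\alpha$. On this event, $i\notin I_m$ implies $m\le t_i<T$ and $\delta_i(m)\le\tau/2$. The safety argument of Section 3.2 applies with $\delta_i(m)$ in place of $mb_i$. □

## References

Albaraa Mesawi. "Safe Expanding Forecast Horizons: An Exact Stationary Lag Criterion with Expansion Bounds." Preprint (22 October 2026).

Changlong Wu and Narayana Santhanam. "Prediction with Eventual Almost Sure Guarantees." Manuscript, arXiv:2001.03710 (2020). https://arxiv.org/abs/2001.03710.

Changlong Wu and Narayana Santhanam. "Prediction with Finitely Many Errors Almost Surely." *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*, PMLR 130 (2021): 3223–3231.

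Narayana Santhanam, Venkatachalam Anantharam, and Wojciech Szpankowski. "Data-Derived Weak Universal Consistency." *Journal of Machine Learning Research* 23(27) (2022): 1–55.

Dmitri Egorov. "Sur les suites de fonctions mesurables." *Comptes rendus de l'Académie des sciences* 152 (1911): 244–246.

Herbert Robbins. "Statistical Methods Related to the Law of the Iterated Logarithm." *Annals of Mathematical Statistics* 41(5) (1970): 1397–1409.

David Blackwell and Lester Dubins. "Merging of Opinions with Increasing Information." *Annals of Mathematical Statistics* 33(3) (1962): 882–886.

Ehud Kalai and Ehud Lehrer. "Weak and Strong Merging of Opinions." *Journal of Mathematical Economics* 23(1) (1994): 73–86.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, Paris, 1939.

Vladimir Vovk. "Merging of Opinions in Game-Theoretic Probability." Manuscript, arXiv:0705.0372 (2007). https://arxiv.org/abs/0705.0372.
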